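# Minimax Rates for Greedy Tree Ensembles without Gain Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for greedy tree ensembles usually rest on an assumption that the splits make enough progress. Vu and Watson (2026) obtain minimax rates over the source class of a mixed partition kernel from such an assumption, its empirical counterpart, and a bound on the tree complexity of the leading eigenspaces. We remove all three. Our forest selects splits best-first by the CART criterion, but may split any dyadic cell and refits its leaf values jointly. It runs in polynomial time and does not know the kernel. For source exponent $\alpha$, eigenvalue decay $\beta$ and $s=2\alpha\beta$, its risk in fixed dimension is $N^{-s_*/(s_*+1)}$ up to logarithms, where $s_*=\min\{s,\max(\beta,2)\}$. No estimator that is ignorant of the kernel has a better exponent. For $\alpha\le1/2$, the optimal rate is exactly $(\log N/N)^{s/(s+1)}$, and a penalized forest attains it. We also show that some change to the algorithm is necessary: the hypotheses of the earlier theorem are contradictory for every injective kernel.

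## 1 Introduction

Random forests (RFs) and boosted trees are built from greedy splits (Breiman et al., 1984; Breiman, 2001). This makes them fast to fit and hard to analyze. A split of little immediate value may be the only route to the signal, and a single tree may need many leaves to represent a simple function. Most rate theorems assume these difficulties away.

Vu and Watson (2026), henceforth VW, propose a natural benchmark. Averaging the leaf projections of a random partition gives a kernel operator, and the regression function is assumed to lie in a source class of this operator with effective smoothness $s$. Their main theorem gives the rate $N^{-s/(s+1)}$ for an RF with oracle CART splits and $(\log(Nd)/N)^{s/(s+1)}$ for empirical splits. It requires an *amortized spectral gain* (ASG) inequality along the oracle trajectory, a second such inequality along the empirical trajectory, and linear tree complexity of the leading eigenspaces.

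We show that the source condition and eigenvalue decay suffice, once the growth rule is changed in two ways. First, leaf values are fitted jointly across trees. Linear complexity then follows from eigenvalue decay. Second, any dyadic cell may be split, whether or not it is currently a leaf. A gain inequality then holds with high probability for every target. Matching lower bounds identify the best exponent available when the kernel is unknown, and show that the logarithm in VW's empirical rate is a necessary cost of not knowing it. Our upper bounds concern modified forests, and we prove that they are false for the unmodified one.

Sect. 2 reviews earlier work, and Sect. 3 defines the estimators. The results are stated in Sect. 4 and discussed in Sect. 5, before we conclude in Sect. 6. All proofs are in the appendices.

## 2 Related Work

**RF theory.** Minimax rates over Hölder classes are known for Mondrian forests (Mourtada et al., 2020) and for forests with balanced splits (Zhang et al., 2024). For CART, Chi et al. (2022) and Mazumder and Wang (2023) prove polynomial rates under a sufficient impurity decrease condition. Under that condition and further structure, Xu, Cai and Tan (2026) obtain nearly minimax pointwise rates with the minimum impurity decrease stopping rule, which we also use. Greedy splitting can fail without such conditions (Biau et al., 2008), and single trees are suboptimal for additive models (Tan, Agarwal and Yu, 2022). VW is the only work we know on source classes of general mixed partition kernels.

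**Optimal trees and sums of trees.** Globally optimized trees compete with the best single tree (Donoho, 1997; Chatterjee and Goswami, 2021; Xu, Ghosh and Tan, 2026). Ki and Guntuboyina (2026) analyze least squares over sums of trees under a variation constraint. Our greedy estimator competes with the best *sum* of trees of every size. Its design borrows from MARS (Friedman, 1991), regularized greedy forests (Johnson and Zhang, 2014) and adaptive sparse grids (Bungartz and Griebel, 2004).

**Sparse approximation.** Several of our tools are standard.

- Approximation by kernel features at the eigenvalue rate is studied by Bach (2017) and Belhadji et al. (2020). Our version combines the volume sampling bound of Guruswami and Sinop (2012) with Maurey's sampling argument, applied to a remainder as in Makovoz (1996).
- The gain inequality adapts the analysis of fully corrective greedy selection (Barron et al., 2008; Shalev-Shwartz et al., 2010), and we compare with the ideal risk of Donoho and Johnstone (1994).
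- The sparsity of boxes in the Haar basis is classical, and was recently applied to forests by Heo and Jeong (2026).
- Counting eigenvalues through disjoint cells is in the spirit of Luecking (1987).

## 3 Background

We observe $N$ i.i.d. pairs $(x_i,y_i)$ with feature law $\mu$ on $\mathcal X=[0,1)^d$, and estimate $f^*(x)=\mathbb E[Y\mid X=x]$. Unmarked norms and inner products are those of $L^2(\mu)$. The subscripts $N$ and $\mathrm{Leb}$ indicate the empirical measure $\mu_N$ and Lebesgue measure. We write $\widehat R(f)=\|y-f\|_N^2$.

A *box* $A$ is a product of intervals $[a,b)$, with volume $|A|$. A *forest of size $M$* is a sum of axis-aligned trees with arbitrary leaf values and at most $M$ splits in total. Such a forest is a linear combination of $M+1$ box indicators. Conversely, a combination of $k$ box indicators is a forest of size $2dk$. Define
$$\sigma_M(f):=\inf\{\|f-g\|^2: g\text{ is a forest of size }M\}.$$

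The split $(A,j,z)$ divides $A$ into $A_-=A\cap\{x_j<z\}$ and $A_+=A\setminus A_-$. Its CART gain for a response vector $r$ is
$$\mu_N(A_-)(\bar r_{A_-}-\bar r_A)^2+\mu_N(A_+)(\bar r_{A_+}-\bar r_A)^2,$$
where bars denote sample means and empty cells contribute zero. *Oracle* CART uses $\mu$ and $f^*$ in place of $\mu_N$ and $r$.

**The greedy forest.** Let $L=\lceil\log_2N\rceil$ and $\tau=64L^d/N$, and let $J$ be the largest integer with $2^J\le N/L^{d+1}$. A *dyadic cell* is a product of dyadic intervals. It has *depth* $k$ if its volume is $2^{-k}$.

For each dyadic cell $A$ of depth less than $J$ and each coordinate $j$, cut $A$ along $j$ into congruent slices of depth $J$. Every boundary $z$ between two slices gives a candidate split $(A,j,z)$. Start from $\mathcal S_0=\{\mathcal X\}$ and repeat the following for $t=0,1,\dots$

1. *Refit.* Let $f_t$ be a least squares fit on $\operatorname{span}\{\mathbf 1_R:R\in\mathcal S_t\}$.
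2. *Score.* Find the candidate $(A,j,z)$ with the largest CART gain $\Gamma_t$ for the residuals $y-f_t$.
3. *Grow.* If $\Gamma_t\le\tau$, stop. Otherwise form $\mathcal S_{t+1}$ by adding the slice just above $z$ and every dyadic cell that contains it.

The output $\hat f_{\rm gr}$ is the last fit, clipped to $[0,1]$. If $J<1$, it is the sample mean. There are at most $N$ growth steps and $dLN$ candidates, so the running time is polynomial.

**The penalized forest.** The estimator $\hat f_{\rm pen}$ minimizes $\widehat R(g)+\kappa M\log(Nd)/N$, to within $1/N$, over $1\le M\le N$ and forests $g$ of size $M$ clipped to $[0,1]$. Here $\kappa$ is a large universal constant.

## 4 Minimax Convergence

We keep the first three assumptions of VW. Let $P_T$ be conditional expectation given the leaves of a tree $T$. For a law $\Pi$ on trees, set $K_\Pi=\mathbb E_{T\sim\Pi}[P_T]$, with nonconstant eigenpairs $(\psi_i,\lambda_i)_{i\ge1}$ in decreasing order.

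- **(A1)** *Bounds.* The density of $\mu$ is bounded away from $0$ and $\infty$, and $Y\in[0,1]$.
- **(A2)** *Reference operator.* For some $\alpha\in(0,1]$ and $\zeta>0$, the target lies in $\mathcal F=\mathcal F(\Pi):=\{K_\Pi^\alpha g:\|g\|\le\zeta,\ 0\le K_\Pi^\alpha g\le1\}$.
- **(A3)** *Polynomial decay.* $\lambda_i\asymp i^{-\beta}$ for some $\beta>1$.

Put
$$s:=2\alpha\beta,\qquad s_*:=\min\{s,\max(\beta,2)\}.$$
Thus $s_*=s$ exactly when $\alpha\le1/2$ or $s\le2$. Implicit constants may depend on $d,\alpha,\beta,\zeta$ and the constants in the assumptions, but not otherwise on $\Pi$.

For comparison, we recall the remaining hypotheses of VW. Their (A4) requires $\|\sum_{j=m+1}^{2m}\pm\psi_j\|_\infty\lesssim m^{(s+1)/2}$ for all signs. Their (A5)–(A7) prescribe subsampling, best-first growth to a leaf budget, and a midpoint split when all gains vanish.

Let $G_m$ project onto $\operatorname{span}(1,\psi_1,\dots,\psi_m)$, and let $V(T;f)=\|(I-P_T)f\|^2$. Let $\mathfrak C_m(\varepsilon)$ be the number of leaves needed to achieve $V(T;u)\le\varepsilon$ for the worst unit vector $u\in\operatorname{ran}G_m$. VW assume $\mathfrak C_m(\varepsilon)=\mathcal O(m)$. Their (A8) asks for constants $c,C>0$ such that, for all $m$, all $f\in\mathcal F$ and all reachable $T$ with $\mathcal O(m)$ leaves, some $h\lesssim\mathfrak C_m(\varepsilon)$ further oracle splits give
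$$V(T;f)-\mathbb E\,V(T_{+h};f)\ \ge\ c\,V(T;G_mf)-C\|(I-G_m)f\|^2.\tag{ASG}$$
Their empirical rate also assumes an empirical version of (ASG).

From these hypotheses, their Prop. A.3 deduces that every $f\in\mathcal F$ is within squared distance $\mathcal O(M^{-s})$ of one tree with $M$ leaves. This implies the weaker *forest approximation* property
$$\sup_{f\in\mathcal F}\sigma_M(f)\lesssim M^{-s}.\tag{FA}$$

**Theorem 4.1 (Minimax optimality).** *Assume (A1)–(A3).*

1. *Property (FA) holds whenever $\alpha\le1/2$. For any $\alpha$, it implies*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f_{\rm pen}-f^*\|^2\lesssim\Big(\frac{\log(Nd)}N\Big)^{\frac s{s+1}},\qquad \sup_{f^*\in\mathcal F}\mathbb E\|\hat f_{\rm gr}-f^*\|^2\lesssim\Big(\frac{(\log N)^{2d+1}}N\Big)^{\frac s{s+1}}.$$
2. *For all $\alpha\in(0,1]$ and $\beta>1$, with no further assumption,*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f_{\rm gr}-f^*\|^2\lesssim(\log N)^{3d+2}\,N^{-\frac{s_*}{s_*+1}}.$$
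3. *Let $\mu$ be uniform and $Y$ binary. Let $\mathcal P_\beta$ be the set of laws $\Pi$ with $C_\beta^{-1}\le i^\beta\lambda_i\le C_\beta$ for all $i$, where $C_\beta$ is a sufficiently large constant. Then*
$$\inf_{\tilde f}\sup_{\Pi\in\mathcal P_\beta}\sup_{f^*\in\mathcal F(\Pi)}\mathbb E\|\tilde f-f^*\|^2\gtrsim\max\Big\{\Big(\frac{\log N}N\Big)^{\frac s{s+1}},\ N^{-\frac{s_*}{s_*+1}}\Big\}.$$

The proof is in Appx. A. Neither estimator uses $\Pi$, $\alpha$, $\beta$, $\zeta$ or $\mu$.

Part 1 gives VW's empirical rate on every class that their theorem covers, and on every class with $\alpha\le1/2$. Part 3 shows that its logarithm cannot be removed uniformly in $\Pi$, even among kernels that satisfy (A4) and have linear tree complexity. Parts 2 and 3 determine the exponent for all $(\alpha,\beta)$. A series estimator that knows $\Pi$ attains $N^{-s/(s+1)}$ (VW, Appx. A.2). Ignorance of $\Pi$ therefore costs a power of $N$ precisely when $s>\max(\beta,2)$.

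The greedy bounds come from an oracle inequality that needs only (A1):
$$\mathbb E\|\hat f_{\rm gr}-f^*\|^2\lesssim\inf_{M\ge1}\Big\{\sigma_M(f^*)+\frac{M(\log N)^{2d+1}}N\Big\}.\tag{1}$$

Additive models, which VW exclude, are now covered. Let $\mu$ be uniform, and let $\Pi$ make one split with a uniform coordinate and threshold. The eigenfunctions are the Legendre polynomials in each coordinate, with eigenvalues $1/(dk(k+1))$. With $\alpha=1/2$ and $\zeta$ large enough, the class contains all $[0,1]$-valued additive functions with a given Lipschitz constant. Thm. 4.1 gives $N^{-2/3}$ up to logarithms, against $N^{-2/(d+2)}$ for a single honest tree (Tan, Agarwal and Yu, 2022).

Our second result explains why we change the algorithm. Its proof is in Appx. B.

**Theorem 4.2 (Limits of unmodified CART).** *Consider oracle CART with unrestricted thresholds and any feature subsampling.*

- *(a) If $K_\Pi$ is injective, then (A1)–(A8) and $\mathfrak C_m(\varepsilon)=\mathcal O(m)$ cannot all hold.*
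- *(b) Let $d\ge2$ and let $\Pi$ be the canonical reference forest of VW (Def. B.2). The worst-case risk of the oracle CART forest over $\mathcal F$ is bounded below by a positive constant, for all sample sizes, leaf budgets and numbers of trees.*

The kernel is injective whenever $\Pi$ gives positive probability to partitions of arbitrarily small mesh, because $\langle K_\Pi f,f\rangle=\mathbb E\|P_Tf\|^2$. Part (a) extends the gating example of VW (Lemma B.8), which treats one kernel and a restricted dyadic version of CART.

## 5 Discussion

Our results have several limitations. They are statements about fixed dimension. The greedy forest loses a power of $\log N$ that grows with $d$, and it makes no splits unless $N$ exceeds $L^{d+1}$. The penalized forest has the sharp logarithm, but we do not know how to compute it efficiently. For general kernels with $\alpha>1/2$, we determine the exponent of $N$ but not the power of the logarithm.

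Thm. 4.2 concerns whole source classes. Part (a) does not address kernels with a null space. It is also consistent with gain conditions holding on subclasses, such as the hierarchically visible functions of VW.

## 6 Conclusion

Eigenvalue decay and a source condition are enough for a polynomial-time greedy tree ensemble to learn at the best rate available without knowledge of the kernel, up to logarithms. Whether an efficient method can also attain the sharp logarithm for every kernel remains open.

## References

- Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Barron, Cohen, Dahmen and DeVore (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* 36.
- Belhadji, Bardenet and Chainais (2020). Kernel interpolation with continuous volume sampling. *ICML*.
- Biau, Devroye and Lugosi (2008). Consistency of random forests and other averaging classifiers. *JMLR* 9.
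- Breiman (2001). Random forests. *Machine Learning* 45.
- Breiman, Friedman, Olshen and Stone (1984). *Classification and Regression Trees*.
- Bungartz and Griebel (2004). Sparse grids. *Acta Numerica* 13.
- Chatterjee and Goswami (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49.
- Chi, Vossler, Fan and Lv (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.
- Donoho (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* 25.
- Donoho and Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Friedman (1991). Multivariate adaptive regression splines. *Ann. Statist.* 19.
- Guruswami and Sinop (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.
- Györfi, Kohler, Krzyżak and Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*.
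- Heo and Jeong (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
- Johnson and Zhang (2014). Learning nonlinear functions using regularized greedy forest. *IEEE TPAMI* 36.
- Ki and Guntuboyina (2026). What functions does XGBoost learn? arXiv:2601.05444.
- Luecking (1987). Trace ideal criteria for Toeplitz operators. *J. Funct. Anal.* 73.
- Makovoz (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- Mazumder and Wang (2023). On the convergence of CART under sufficient impurity decrease condition. *NeurIPS*.
- Mourtada, Gaïffas and Scornet (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.
- Shalev-Shwartz, Srebro and Zhang (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20.
- Tan, Agarwal and Yu (2022). A cautionary tale on fitting decision trees to data from additive models. *AISTATS*.
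- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*.
- Vu and Watson (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
- Xu, Cai and Tan (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
- Xu, Ghosh and Tan (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
- Zhang, Ji and Bradic (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.

## A Proofs

We refer to the three parts of Thm. 4.1 as Claims 1–3 and prove them in order. We may take $N$ large.

Write $K=K_\Pi$, let $\lambda_0=1$ be the eigenvalue of the constant, and set $\phi_A=\mathbf 1_A/\sqrt{\mu(A)}$. Define the measure $\rho=\mathbb E\sum_{A\in T}\delta_A$ on boxes, where the sum runs over leaves. Then
$$K=\int\phi_A\otimes\phi_A\,\rho(dA),\qquad\int\rho(dA)=\operatorname{tr}K\lesssim1.\tag{2}$$
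Since $\|K\|\le1$, decreasing $\alpha$ enlarges $\mathcal F$.

### A.1 Forest approximation

**Lemma A.1 (Linear forest complexity).** *Let $r=2\beta\min(\alpha,1/2)$. For each $k\ge1$, every $f\in\mathcal F$ is within squared distance $\mathcal O(k^{-r})$ of a combination of $3k$ box indicators. Hence $\sigma_M(f)\lesssim M^{-r}$.*

*Proof.* We may assume $\alpha\le1/2$. We first choose boxes that capture most of the trace, and then sample the remainder.

Let $D_n$ be the Gram determinant of $\phi_{A_1},\dots,\phi_{A_n}$, and let $e_n$ be the $n$th elementary symmetric function of $(\lambda_i)_{i\ge0}$. By (2), the functions $A\mapsto\lambda_i^{-1/2}\langle\phi_A,\psi_i\rangle$ are orthonormal in $L^2(\rho)$. The Cauchy–Binet formula therefore gives $\int D_n\,d\rho^{\otimes n}=n!\,e_n$.

Draw $n$ boxes from the law proportional to $D_n\rho^{\otimes n}$, and let $P$ project onto the span of their indicators. Since $D_{n+1}=D_n\|(I-P)\phi_{A_{n+1}}\|^2$,
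$$\mathbb E\int\|(I-P)\phi_A\|^2\rho(dA)=(n+1)\frac{e_{n+1}}{e_n}.$$
Any $2k$ distinct indices include at least $k$ that are $\ge k$, so $ke_{2k}\le e_{2k-1}\sum_{i\ge k}\lambda_i$. Thus some choice of $n=2k-1$ boxes satisfies
$$\int\|(I-P)\phi_A\|^2\rho(dA)\le2\sum_{i\ge k}\lambda_i\lesssim k^{1-\beta}.$$

Now let $v=KG$ for some $G\in L^2$. By (2), $(I-P)v=\int\langle G,\phi_A\rangle(I-P)\phi_A\,\rho(dA)$. Put
$$Z=\int|\langle G,\phi_A\rangle|\,\|(I-P)\phi_A\|\,\rho(dA).$$
Cauchy–Schwarz gives $Z^2\lesssim\langle G,KG\rangle k^{1-\beta}$. Sampling $A$ in proportion to the integrand expresses $(I-P)v$ as the mean of a random multiple of $(I-P)\phi_A$ with norm $Z$. An average of $k$ independent copies has mean squared error at most $Z^2/k$. Hence some combination $g$ of $3k$ box indicators satisfies
$$\|v-g\|^2\lesssim\langle G,KG\rangle\,k^{-\beta}.\tag{3}$$

Take $v$ to be the projection of $f$ onto the eigenspaces with eigenvalue at least $k^{-\beta}$. Then $\|f-v\|^2\le\zeta^2k^{-2\alpha\beta}$ and $\langle G,KG\rangle\le\zeta^2k^{\beta(1-2\alpha)}$, and (3) completes the proof. ∎

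**Remark A.2.** For a unit vector $v\in\operatorname{ran}G_m$, the bound (3) is $\mathcal O((m/k)^\beta)$. So the forest analogue of $\mathfrak C_m(\varepsilon)$ is always $\mathcal O(m\varepsilon^{-1/\beta})$. If $\Pi$ splits on one coordinate only, these forests are single trees, and $\mathfrak C_m(\varepsilon)=\mathcal O(m)$.

**Lemma A.3 (Penalized forest).** *With a universal constant,*
$$\mathbb E\|\hat f_{\rm pen}-f^*\|^2\lesssim\min_{1\le M\le N}\{\sigma_M(f^*)+M\log(Nd)/N\}.$$

*Proof.* This is standard complexity regularization. Write $\mathcal E(g)=\|g-f^*\|^2$ and $\widehat{\mathcal E}(g)=\widehat R(g)-\widehat R(f^*)$. For a class $\mathcal G$ of $[0,1]$-valued functions and $x>0$, Thm. 11.4 of Györfi et al. (2002) gives
$$\mathbb P\{\exists g\in\mathcal G:\mathcal E(g)\ge2\widehat{\mathcal E}(g)+x+1/N\}\le14\,\mathcal N e^{-Nx/2568},$$
where $\mathcal N$ is the largest empirical $L^1$ covering number of $\mathcal G$ at radius $1/(40N)$.

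On $N$ fixed points, a split is determined by its parent node, its coordinate and one of $N+1$ threshold positions. Forests of size $M$ therefore lie in at most $((2M+1)d(N+1))^M$ linear spaces of dimension at most $M+1$. After clipping, each space has subgraph VC dimension at most $M+2$, and so has log covering number $\mathcal O(M\log N)$ (ibid., Thms. 9.4 and 9.5). Hence $\log\mathcal N\lesssim M\log(Nd)$.

Take $x=x_M:=\kappa M\log(Nd)/N$ and sum over $M$. With probability at least $1-1/N$, every clipped forest of every size $M\le N$ satisfies $\mathcal E(g)\le2(\widehat{\mathcal E}(g)+x_M)$. On this event, $\mathcal E(\hat f_{\rm pen})\le2(\widehat{\mathcal E}(g_0)+x_M+1/N)$ for any fixed clipped forest $g_0$ of size $M$. Take expectations. The complement contributes $\mathcal O(1/N)$, and clipping does not increase the distance to $f^*$. ∎

### A.2 Greedy splits

In one dimension, give the constant function depth $0$, and give the Haar function of a dyadic interval of length $2^{1-k}$ depth $k$. Tensor products $h$ of these functions form an orthonormal basis of $L^2(\mathrm{Leb})$. The depth of $h$ is the sum of its coordinate depths.

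If $h$ has depth $k$, its support consists of at most $2^d$ dyadic cells of depth $k$, and on each of them $h=\pm|\operatorname{supp}h|^{-1/2}$. Let $W$ be the span of the $h$ of depth at most $J$. Write $\theta_h(f)=\langle f,h\rangle_{\rm Leb}$, and define
$$\delta:=2^{d-J}\asymp\frac{L^{d+1}}N,\qquad\mathcal I(f):=\sum_h\min\{\theta_h(f)^2,\delta\}.$$

Fix $f^*$, abbreviate $\theta_h=\theta_h(f^*)$, and set
$$H^*=\{h:\theta_h^2>\delta\},\qquad u=\sum_{h\in H^*}\theta_hh,\qquad m=1+|H^*|.$$
Since $\theta_h^2\le|\operatorname{supp}h|$, we have $u\in W$. Moreover,
$$\|f^*-u\|_{\rm Leb}^2+m\delta=\mathcal I(f^*)+\delta.\tag{4}$$

**Lemma A.4 (Structure of the iterates).** *The space $W_t=\operatorname{span}\{\mathbf 1_R:R\in\mathcal S_t\}$ is spanned by a set $H_t$ of Haar functions in $W$. It has dimension at most $1+tL^d$ and belongs to a deterministic list of at most $N^t$ spaces. Also, $\widehat R(f_{t+1})\le\widehat R(f_t)-\Gamma_t$.*

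*Proof.* Let $I_0\supset\dots\supset I_k$ be the dyadic intervals containing an interval $I_k$ of length $2^{-k}$. Their indicators span the same space as the constant and the Haar functions of $I_0,\dots,I_{k-1}$. Taking tensor products proves the first statement. It also shows that $\mathbf 1_R\in W$ for every dyadic cell of depth at most $J$.

There are at most $2^J(J+1)^{d-1}\le N$ cells of depth $J$. Each lies in at most $(J+1)^d\le L^d$ dyadic cells. This gives the two counts.

Let $(A,j,z)$ be the selected split. The added slice is reached from $A$ by repeated bisection along $j$, and all cells in this chain are added. The child $A_-$ is a union of differences of consecutive cells in the chain. So $\mathbf 1_{A_-},\mathbf 1_{A_+}\in W_{t+1}$. Adding $\sum_\pm(\bar r_{A_\pm}-\bar r_A)\mathbf 1_{A_\pm}$ to $f_t$ lowers $\widehat R$ by exactly $\Gamma_t$. ∎

**Lemma A.5 (Concentration).** *Let $\xi_i=y_i-f^*(x_i)$. With probability $1-\mathcal O(1/N)$,*
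$$\tfrac12\|w\|^2\le\|w\|_N^2\le\tfrac32\|w\|^2\quad\text{for all }w\in W,\tag{5}$$
$$2\langle\xi,f_t-u\rangle_N\le\tfrac14\|f_t-u\|_N^2+(t+1)\tau\quad\text{for every iterate }f_t.\tag{6}$$

*Proof.* The matrix Chernoff inequality (Tropp, 2012, Thm. 1.1) shows that if $\|w\|_\infty^2\le B\|w\|^2$ on $W$, then (5) fails with probability at most $2\dim(W)e^{-N/(10B)}$. Haar functions with the same vector of coordinate depths have disjoint supports, so
$$\sum_{h\in W}h(x)^2\le2^{J+1}(J+1)^{d-1}\le2N/L^2.$$
Hence $\dim W\le2N/L^2$ and, by (A1), $B\lesssim N/L^2$. This proves (5).

Condition on the design. The $\xi_i$ are independent and centered, and each lies in an interval of length one. Let $Q$ project onto a fixed $D$-dimensional subspace of $\mathbb R^N$. Hoeffding's inequality on a $1/2$-net of its unit sphere gives $\mathbb P\{N\|Q\xi\|_N^2>x\}\le5^De^{-x/2}$.

Apply this to every possible $W_t+\mathbb Ru$, with $D\le(t+1)L^d$ and $x=16(t+1)L^d$. The total failure probability is at most $\sum_{t\ge0}e^{-5(t+1)L}\le1/N$. Outside this event, $4\|Q\xi\|_N^2\le(t+1)\tau$. Young's inequality gives (6). ∎

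The next lemma replaces the gain assumptions.

**Lemma A.6 (Gain inequality).** *Let $\Delta_t=\widehat R(f_t)-\widehat R(u)$. Under (5), $\Delta_t\le C_1m\Gamma_t$ for a constant $C_1\ge1$.*

*Proof.* Let $r=y-f_t$. By (5), $\mu_N(R)\asymp|R|$ for all dyadic cells of depth at most $J$. Join $\mathcal X$ to such a cell by bisections $\mathcal X=R_0\supset\dots\supset R_k=R$. Each bisection is a candidate, so
$$|\bar r_{R_i}-\bar r_{R_{i-1}}|\le\sqrt{\Gamma_t/\mu_N(R_i)}\lesssim2^{i/2}\sqrt{\Gamma_t}.$$
Since $\bar r_{\mathcal X}=0$, summing gives $|\bar r_R|\lesssim\sqrt{\Gamma_t/|R|}$. Hence $|\langle r,\mathbf 1_R\rangle_N|\lesssim\sqrt{\Gamma_t|R|}$. It follows that $|\langle r,h\rangle_N|\lesssim\sqrt{\Gamma_t}$ for each Haar function in $W$.

The residual is empirically orthogonal to $W_t$. For $h\in H^*\setminus H_t$, the coefficient of $u-f_t$ at $h$ is $\theta_h$. Therefore
$$\langle r,u-f_t\rangle_N=\sum_{h\in H^*\setminus H_t}\theta_h\langle r,h\rangle_N\lesssim\sqrt{m\Gamma_t}\,\|u-f_t\|_{\rm Leb}\lesssim\sqrt{m\Gamma_t}\,\|u-f_t\|_N.$$
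Insert this in $\Delta_t=2\langle r,u-f_t\rangle_N-\|u-f_t\|_N^2$ and use $2ab-b^2\le a^2$. ∎

**Proposition A.7 (Ideal risk).** *Under (A1), $\mathbb E\|\hat f_{\rm gr}-f^*\|^2\lesssim\mathcal I(f^*)+\delta$.*

*Proof.* Work on the event of Lemma A.5. Let $\hat t$ be the stopping time and $t_0=\lceil C_1mL\rceil$. We claim that
$$\Delta_{\hat t}+\hat t\tau\lesssim mL\tau\asymp m\delta.\tag{7}$$
If $\hat t\le t_0$, this follows from Lemma A.6 and $\Gamma_{\hat t}\le\tau$.

Suppose $\hat t>t_0$. By Lemmas A.4 and A.6, the positive part of $\Delta_t$ contracts by the factor $1-1/(C_1m)$ at each step. Since $\Delta_0\le1$, we get $\Delta_{t_0}\le1/N$. Every accepted split has gain above $\tau$, so $\Delta_t+t\tau$ decreases until $\hat t$. This proves (7).

Expanding $\widehat R$ gives
$$\|f_{\hat t}-f^*\|_N^2=\|u-f^*\|_N^2+\Delta_{\hat t}+2\langle\xi,f_{\hat t}-u\rangle_N.$$
Apply (6), (7) and $\frac14\|f_{\hat t}-u\|_N^2\le\frac12\|f_{\hat t}-f^*\|_N^2+\frac12\|u-f^*\|_N^2$. The result is $\|f_{\hat t}-f^*\|_N^2\lesssim\|u-f^*\|_N^2+m\delta$. Now (5), applied to $f_{\hat t}-u$, yields
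$$\|f_{\hat t}-f^*\|^2\lesssim\|u-f^*\|^2+\|u-f^*\|_N^2+m\delta.$$
Clipping cannot increase the left side, and it bounds the loss by one on the exceptional event. Take expectations and use (4). ∎

Let $\mathcal B$ be the set of Haar functions with depth at most $2L$ in each coordinate. It is a basis for the functions that are constant on the grid of mesh $2^{-2L}\le N^{-2}$.

**Lemma A.8 (Boxes are sparse).** *If $0\le f\le1$ and $g$ is a combination of $k$ box indicators, then*
$$\sum_{h\notin\mathcal B}\theta_h(f)^2\le\|f-g\|_{\rm Leb}^2+\frac{2dk}{N^2},\qquad\mathcal I(f)\lesssim\|f-g\|^2+kL^d\delta.$$

*Proof.* The first sum is the squared error from averaging $f$ on grid cells. On a cell where $g$ is constant, the average does at least as well as $g$. The other cells are crossed by one of $2dk$ hyperplanes, so their total volume is at most $2dk/N^2$. This gives the first bound.

An interval indicator has at most two nonzero Haar coefficients at each depth. So $g$ has at most $k(4L+1)^d$ nonzero coefficients in $\mathcal B$, and each of these indices contributes at most $\delta$ to $\mathcal I(f)$. For the remaining $h\in\mathcal B$, we have $\theta_h(f)=\theta_h(f-g)$. ∎

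**Proof of Claim 1.** Lemma A.1 gives (FA) for $\alpha\le1/2$. Prop. A.7 and Lemma A.8 give (1). Under (FA), take $M\asymp(N/\log(Nd))^{1/(s+1)}$ in Lemma A.3, and $M\asymp(N/L^{2d+1})^{1/(s+1)}$ in (1). ∎

### A.3 Smoother targets

Lemma A.1 does not improve beyond $\alpha=1/2$. When $\beta<2$, the geometry of boxes takes us further.

**Proposition A.9.** *If $1/2<\alpha\le1/\beta$, then $\mathcal I(f)\lesssim L^{2d+1}\delta^{s/(s+1)}$ for every $f\in\mathcal F$.*

*Proof.* Here $1<s\le2$, so $q:=2/(s+1)\in[2/3,1)$. By Lemmas A.1 and A.8 with $\mathcal O(N)$ boxes, the coefficients outside $\mathcal B$ contribute $\mathcal O(1/N)$.

Let $v$ be the projection of $f$ onto the eigenspaces with eigenvalue at least $1/N$, and write $v=KG$. Then
$$\|f-v\|^2\le\zeta^2/N,\qquad\langle G,KG\rangle\le\langle G,K^{2-2\alpha}G\rangle\le\zeta^2.$$

*Step 1: localization.* Assign to each box $A$ the dyadic cell $R(A)$ that contains its lower corner and whose side lengths are those of $A$, rounded up to powers of two. Let $R^+$ be $R$ with each side doubled upward, intersected with $\mathcal X$. If $R(A)=R$, then $A\subset R^+$ and $\mu(A)\asymp\mu(R^+)$. Define
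$$w_R=\rho\{A:R(A)=R\},\quad K_R=\int_{R(A)=R}\phi_A\otimes\phi_A\,d\rho,\quad a_R=\int_{R(A)=R}|\langle G,\phi_A\rangle|\,d\rho.$$
Then $v=\sum_RK_RG$, with $\|K_RG\|\le a_R$ and $a_R^2\le w_R\langle G,K_RG\rangle$. Testing against $\phi_{R^+}$ shows that $w_R\lesssim\|K_R\|\le w_R$.

Group the cells with $w_R>0$ by three features: their side lengths, the parity of their position in each coordinate, and the power of two $w$ with $w<w_R\le2w$. Within a group $\mathcal R$, the sets $R^+$ are disjoint. Thus $K_{\mathcal R}=\sum_{R\in\mathcal R}K_R$ is an orthogonal direct sum, with $\|K_{\mathcal R}\|\le2w$ and $K_{\mathcal R}\preceq K$.

The operator $K_{\mathcal R}$ has at least $|\mathcal R|$ eigenvalues of order $w$. The min–max principle and (A3) therefore give $|\mathcal R|\lesssim w^{-1/\beta}$.

The map $x\mapsto x^{2-2\alpha}$ is operator monotone by the Löwner–Heinz theorem, so
$$K_{\mathcal R}\preceq(2w)^{2\alpha-1}K_{\mathcal R}^{2-2\alpha}\preceq(2w)^{2\alpha-1}K^{2-2\alpha}.$$
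Hence $\sum_{R\in\mathcal R}a_R^2\lesssim w^{2\alpha}$. Hölder's inequality yields
$$\sum_{R\in\mathcal R}a_R^q\lesssim w^{\alpha q-(1-q/2)/\beta}=1,\qquad\sum_{R\in\mathcal R}a_R\lesssim w^{\alpha-1/(2\beta)}.\tag{8}$$

*Step 2: coefficients of one piece.* Let $R$ have sides $2^{-k_j}$. Consider the Haar functions with coordinate depths $(l_1,\dots,l_d)$, and put $\Lambda=\prod_j2^{|l_j-k_j|}$.

If $R(A)=R$, at most $2^d$ of these functions have a nonzero coefficient in $\phi_A$. Each such coefficient is $\mathcal O(\Lambda^{-1/2})$, because $|\int_Ih|\le\|h\|_\infty\min(|I|,|\operatorname{supp}h|)$ in one dimension. So the coefficients of $K_RG$ at these depths have $\ell^1$ norm $\mathcal O(a_R\Lambda^{-1/2})$.

Only $\mathcal O(\Lambda)$ of the supports meet $R^+$. By Hölder's inequality, the $q$th powers of the coefficients sum to $\mathcal O(a_R^q\Lambda^{1-3q/2})=\mathcal O(a_R^q)$. Summing over depth vectors gives
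$$\sum_{h\in\mathcal B}|\theta_h(K_RG)|^q\lesssim L^da_R^q.\tag{9}$$

*Step 3: summation.* Fix a large constant $D$ and write $v=v_1+v_2+v_3$. Here $v_3$ collects the cells with $|R|<N^{-D}$, $v_2$ collects the remaining groups with $w<N^{-D}$, and $v_1$ is the rest.

Cauchy–Schwarz and (2) give $\|v_3\|_{L^1}\lesssim N^{-D/2}$. Hence $\sum_{h\in\mathcal B}\theta_h(v_3)^2\lesssim2^{2Ld}N^{-D}$. The second bound in (8) has a positive exponent, so $\|v_2\|\lesssim L^dN^{-D(\alpha-1/(2\beta))}$. For $D$ large enough, both of these bounds are $\mathcal O(1/N)$.

The part $v_1$ involves $\mathcal O(L^{d+1})$ groups. By (8), (9) and subadditivity of $|x|^q$, we get $\sum_{h\in\mathcal B}|\theta_h(v_1)|^q\lesssim L^{2d+1}$. Finally,
$$\min\{(x+y)^2,\delta\}\le2|x|^q\delta^{1-q/2}+2y^2,\qquad1-q/2=s/(s+1).$$
Apply this with $x=\theta_h(v_1)$ and $y=\theta_h(f-v_1)$, and sum over $\mathcal B$. ∎

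**Proof of Claim 2.** If $\alpha\le1/2$ or $\beta\ge2$, then $s_*$ is the exponent $r$ of Lemma A.1, and (1) gives the result. Otherwise replace $\alpha$ by $\min(\alpha,1/\beta)>1/2$. This enlarges the class and turns $s$ into $s_*$. Now apply Props. A.7 and A.9. ∎

### A.4 Minimax optimality

Both constructions use only the first coordinate, so we work on $[0,1)$. Their regression functions stay in a fixed compact subset of $(0,1)$. The Kullback–Leibler (KL) divergence between two Bernoulli experiments is therefore $\lesssim N\|f-f'\|^2$.

Let $T_0,T_1,\dots$ be interval partitions, where $T_0$ is trivial and $T_k$ splits each cell of $T_{k-1}$ in two. Their *nested law* gives $T_k$ probability $(1-2^{-\beta})2^{-k\beta}$. The $2^{k-1}$ contrasts created at step $k$ are eigenfunctions with eigenvalue $2^{-k\beta}$. Hence $(2i)^{-\beta}\le\lambda_i\le i^{-\beta}$, wherever the splits are placed.

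**Proposition A.10 (The logarithm).** *The minimax risk in Claim 3 is $\gtrsim(\log N/N)^{s/(s+1)}$.*

*Proof.* Let $m=2^{k_0}$, $n=\lceil m^s\rceil$ and $\ell=1/(m(n+2))$. Divide $[0,1)$ into $m$ equal blocks, and divide each block into $n+2$ slots of length $\ell$. A vector $\omega\in[n]^m$ selects one interior slot per block. Let $S_\omega$ be the union of the selected slots.

Define $T_k$ by bisection for $k\le k_0$. At step $k_0+1$, cut each block at the left end of its selected slot. At step $k_0+2$, cut the right piece at the right end of that slot, and bisect the left piece. Bisect all cells thereafter. Let $\Pi_\omega$ be the nested law, with kernel $K_\omega$.

Set $f_\omega=c(1+\mathbf 1_{S_\omega})$ with $c=\min(1,\zeta)/(2^s+3)$. This function is constant on the cells of $T_{k_0+2}$, so
$$\|K_\omega^{-\alpha}f_\omega\|\le c\big(1+(4m)^{s/2}\sqrt{m\ell}\big)\le c(1+2^s)\le\zeta.$$
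Thus $f_\omega\in\mathcal F(\Pi_\omega)$.

Take the least power of two $m$ with $m^{s+1}\ge C'N/\log N$. Changing one coordinate of $\omega$ gives KL divergence $\mathcal O(N\ell)$, which is at most $\frac14\log n$ for a large constant $C'$. Give $\omega$ the uniform prior, and condition on all coordinates except the $i$th. By Fano's inequality, any estimate of $\omega_i$ errs with probability at least $3/4-\log2/\log n\ge1/2$.

Given $\tilde f$, estimate $\omega_i$ by the nearest alternative on block $i$. An error forces squared loss at least $c^2\ell/2$ on that block. Summing over blocks gives risk $\gtrsim m\ell\asymp m^{-s}$. ∎

These kernels satisfy (A4) uniformly. Indeed, cells of $T_k$ have length $\gtrsim2^{-k(s+1)}$, contrasts from the same step have disjoint supports, and each index range $(j,2j]$ involves at most two steps. They have linear tree complexity by Remark A.2.

**Proposition A.11 (Saturation).** *With $b=\max(\beta,2)$, the minimax risk in Claim 3 is $\gtrsim N^{-b/(b+1)}$ for every $\alpha\le1$.*

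*Proof.* Let $m=\lceil N^{1/(b+1)}\rceil$ and $\ell=m^{1-b}/4$, so that $m\ell\le1/4$. For $\omega\in\{0,1\}^m$, put
$$z_i=\tfrac12+(i-1+\omega_i/2)\ell\in[\tfrac12,\tfrac34].$$
Let $K'_\omega$ be the kernel of a single split at a uniformly chosen $z_i$. Let $K_0$ be the kernel of the nested law of repeated bisection. Then $K_\omega=\frac12(K_0+K'_\omega)$ is a mixed partition kernel.

We first check (A3). The rank of $K'_\omega$ is at most $m+1$. For $k\le m$, divide $[\frac12,\frac12+m\ell)$ into $k$ equal intervals, and let $P$ project onto step functions on the resulting $k+2$ cells. Each normalized leaf indicator is within squared distance $4m\ell/k$ of this space. Hence $\operatorname{tr}((I-P)K'_\omega)\le8m\ell/k$.

The eigenvalues of $K'_\omega$ after the first $k+2$ therefore sum to at most $8m\ell/k$. So the $(2k+2)$th is at most $8m\ell/k^2\le2k^{-b}\le2k^{-\beta}$. Weyl's inequality and $K_\omega\succeq K_0/2$ now give (A3), with constants depending only on $\beta$.

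Let $g=c(1+\mathbf 1_{[0,1/4)})$ with $c=\min(1,\zeta)/4$, and set
$$f_\omega=K_\omega g=\tfrac12K_0g+\tfrac c2+\frac c{8m}\sum_{i=1}^m\frac{\mathbf 1_{[0,z_i)}}{z_i}.$$
Then $c\le f_\omega\le2c$, and $f_\omega=K_\omega^\alpha(K_\omega^{1-\alpha}g)$ lies in the source class.

Flipping $\omega_i$ changes the $i$th summand by an amount in $[4/3,2]$ on an interval $I_i$ of length $\ell/2$, and by at most $2\ell$ elsewhere. The intervals $I_i$ are disjoint. If $\omega_i\ne\omega_i'$, then on $I_i$,
$$|f_\omega-f_{\omega'}|\ge\frac c{8m}\Big(\frac43-2m\ell\Big)\gtrsim\frac1m.$$
Thus $\|f_\omega-f_{\omega'}\|^2\gtrsim(\ell/m^2)\,\mathrm{Ham}(\omega,\omega')$. Neighboring vertices have KL divergence $\lesssim N\ell/m^2\lesssim1$.

By Assouad's lemma (Tsybakov, 2009, Thm. 2.12), bounded KL divergence between neighbors forces expected Hamming error $\gtrsim m$ for some $\omega$. Estimating $\omega$ by the $f_\omega$ nearest to $\tilde f$ gives risk $\gtrsim\ell/m\asymp m^{-b}$. ∎

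**Proof of Claim 3.** Combine Props. A.10 and A.11 with $s_*=\min(s,b)$. This completes the proof of Thm. 4.1. ∎

## B Theorem Scope

We now prove Thm. 4.2. A split of a box $A$ has the unit contrast
$$\chi=\sqrt{\mu(A_+)/\mu(A)}\,\phi_{A_-}-\sqrt{\mu(A_-)/\mu(A)}\,\phi_{A_+},$$
and its oracle gain for $f$ is $\langle f,\chi\rangle^2$.

### B.1 A small perturbation can absorb any split budget

**Lemma B.1.** *Assume (A1). Let $u$ be bounded, and suppose every root split has gain at most $\gamma^2$ for $u$, where $\gamma\ge0$. Fix $a>\gamma$, an integer $H\ge1$ and $\epsilon\in(0,1/2]$. There is a combination $e$ of indicators of sets $\{x_j<z\}$, with dyadic $z\le\epsilon$, such that every $f$ with $\|f-u-e\|<a/(4H)$ has two properties:*

1. *$\|f-u\|\le3a\sqrt{dH}$.*
2. *After at most $H$ oracle CART splits for $f$, one leaf contains $[\epsilon,1)^d$.*

*Proof.* Let $\phi_{j,z}$ be the normalized indicator of $\{x_j<z\}$, and let $\chi_{j,z}$ be the corresponding root contrast. For a small power of two $\eta$, set
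$$a_r=a(1+r/H),\qquad e=\sum_{j=1}^d\sum_{r=1}^Ha_r\phi_{j,\eta^r}.$$
All limits below are as $\eta\to0$, uniformly over the boxes and thresholds considered.

By (A1), $\langle\phi_{j,z},\phi_{j,z'}\rangle\le\min\{1,C\sqrt{z/z'}\}$ for $z\le z'$. Also, $\phi_{k,z}$ has inner product $\mathcal O(\sqrt z)$ with any normalized half-space indicator in another coordinate. So the summands of $e$ are asymptotically orthogonal, and $\|e\|\le2a\sqrt{dH}+o(1)$. This gives property 1.

Say that $A=\prod_j[b_j,1)$ has *level $r$* if all $b_j\le\eta^{r+1/2}$. The root has level $H$. Let $A$ have level $r\in\{1,\dots,H\}$, and split it along any coordinate $j$ at $z\ge\eta^r$. Each child retains a fraction $1-o(1)$ of the mass of the corresponding half-space. Hence $\|\chi-\chi_{j,z}\|=o(1)$. If also $z\le\eta^{1/2}$, then $\|\chi-\phi_{j,z}\|=o(1)$ and $\langle u,\chi\rangle=o(1)$. We distinguish three cases.

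- If $z=\eta^r$, then $\langle u+e,\chi\rangle=a_r+o(1)$.
- If $\eta^{r-1/2}\le z\le\eta^{1/2}$, all but at most one summand of $e$ contribute $o(1)$, and the exception has index less than $r$. So $|\langle u+e,\chi\rangle|\le a_{r-1}+o(1)$.
- If $z>\eta^{1/2}$, then $\langle e,\chi\rangle=o(1)$ and $|\langle u,\chi\rangle|\le\gamma+o(1)\le a_{r-1}+o(1)$.

The gap $a_r-a_{r-1}=a/H$ survives the replacement of $u+e$ by $f$. Thus, for small $\eta$, the best threshold in every coordinate has positive gain and is at most $\eta^{r-1/2}$. The zero-gain rule (A7) is not triggered, and the upper child has level $r-1$.

After at most $H$ splits, the leaf at the upper corner therefore still has level $0$. Taking $\eta^{1/2}\le\epsilon$ gives property 2. ∎

### B.2 Leading eigenspaces contain nearly invisible functions

**Lemma B.2.** *Assume (A1), (A3), (A4) and that $K$ is injective. For large $m$, there are bounded, centered unit vectors $u_m$ with $\|(I-G_m)u_m\|\to0$ whose largest root gains $\gamma_m^2$ satisfy $m\gamma_m^2\to0$.*

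*Proof.* Suppose first that $d\ge2$. Let $h$ be the Haar function of $[1/2,1)$, and let $p$ be the density of $\mu$. Take every $u_m$ to be the normalization of $h(x_1)h(x_2)/p(x)$. Its integral over each axis-aligned half-space vanishes, so $\gamma_m=0$. Injectivity gives $G_m\to I$ strongly.

Now let $d=1$. The quantile transform preserves gains, so we may take $\mu$ uniform. Changing one sign in (A4) shows that $\|\psi_j\|_\infty\lesssim j^{(s+1)/2}$ for $j\ge2$. Unit vectors in $E=\operatorname{span}(\psi_2,\dots,\psi_m)$ thus have sup norm $\mathcal O(m^{s/2+1})$. The root gain of $u\in E$ at $z$ is
$$\frac{(\int_0^zu)^2}{z(1-z)}.$$
For unit $u$, this is $\mathcal O(m^{-2})$ when $\min(z,1-z)\le m^{-s-4}$.

Place $\lfloor m/4\rfloor$ knots from $m^{-s-4}$ to $1-m^{-s-4}$, equally spaced in $\log(z/(1-z))$. Add at most $m/8$ more so that every resulting interval $I$ has $\int_I\sum_{j=2}^m\psi_j^2\le8$. Let $E_0$ consist of those $u\in E$ with $\int_0^zu=0$ at every knot. Then $\dim E_0\ge m/4$.

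Let $u$ be standard Gaussian in $E_0$. Each $Z_I=\int_Iu^2$ is a nonnegative combination of $\chi^2_1$ variables with mean at most $8$. Convexity gives $\mathbb Ee^{Z_I/32}\le\sqrt2$, so $\mathbb E\max_IZ_I\lesssim\log m$. Since $\mathbb E\|u\|^2\ge m/4$, some unit vector $u_m\in E_0$ has $\max_IZ_I\lesssim(\log m)/m$.

If $z\in I$ and $\min(z,1-z)>m^{-s-4}$, then $|I|\lesssim z(1-z)(\log m)/m$ and $(\int_0^zu_m)^2\le|I|Z_I$. Hence $\gamma_m^2\lesssim(\log m)^2/m^2$. ∎

### B.3 Proof of Theorem 4.2

**(a)** Suppose all the hypotheses hold, so that the blocks in (ASG) have length at most $H_m=\mathcal O(m)$. Take $u_m$ from Lemma B.2. Choose $a_m>\gamma_m$ with $H_ma_m^2\to0$, and choose $\epsilon_m$ with $\epsilon_m\|u_m\|_\infty^2\to0$.

Since $K$ is injective and self-adjoint, $K(L^\infty)$ is dense in $L^2$. Its elements are bounded. So we may pick $f_m\in K(L^\infty)$ in the open ball supplied by Lemma B.1.

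For small $c'>0$, the function $\frac12\min(1,\zeta)+c'f_m$ belongs to $\mathcal F$. This affine change affects neither the splits nor the validity of (ASG). Thus (ASG) must hold for $f_m$ at the root.

We have $\|f_m-u_m\|\to0$ and $\|G_mf_m-u_m\|\to0$. The right side of (ASG) therefore tends to $c>0$. On the other hand, every tree $T'$ reached within $H_m$ splits has a leaf of mass $1-\mathcal O(\epsilon_m)$. Since $u_m$ is centered, its total gain is at most
$$\|P_{T'}f_m\|^2\lesssim\epsilon_m\|u_m\|_\infty^2+\|f_m-u_m\|^2\to0.$$
This is a contradiction.

**(b)** In VW's canonical example, $\mu$ is uniform. The kernel is diagonal, with positive eigenvalues, in the Haar basis of cyclic bisection (their Prop. B.3). Every function that is constant on a dyadic grid is therefore a finite combination of eigenfunctions.

Let $u_0(x)=h(x_1)h(x_2)$, with $h$ as in Lemma B.2. Given a leaf budget $M$, take $e$ from Lemma B.1 with $u=0$, $a=1$, $H=M$ and $\epsilon=1/2$. Then
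$$f^*=\tfrac12\min(1,\zeta)+c_0u_0+c_1e$$
belongs to $\mathcal F$ for some $c_0>0$ independent of $M$ and all small enough $c_1>0$.

Consider any split of a box $\prod_j[b_j,1)$ with all $b_j\le1/2$. In each child, at least one of the first two sides contains $[1/2,1)$. So $u_0$ integrates to zero on both children and does not affect the gain. The proof of Lemma B.1 therefore applies unchanged, and every tree has a leaf containing $[1/2,1)^d$.

The forest is constant on this cube. There, $f^*$ takes two values $4c_0$ apart, on sets of equal volume. The squared error is thus at least $4c_0^22^{-d}$. ∎
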